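# How Accurate Can Wild Coordinate Descent Be? The Optimal Cost of Lost Writes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast coordinate descent maintains an auxiliary vector $r=Qz$. When threads update $r$ without atomic operations, some writes are lost, and the method solves a perturbed problem. Yu, Hsieh and Dhillon modeled this by losing each write with probability $\theta$, and bounded the perturbation by a constant. We ask how much work it takes to make the perturbation, together with the error in the original objective, as small as we like. We give an asynchronous method that reaches relative error $\zeta$ for every known $\theta<1$ and every convex problem in their family, without ever recomputing $r$. As $\zeta\to0$ it uses
$$O\Big(\frac{\theta}{1-\theta}\cdot\frac1\zeta\cdot\log\frac{2}{\max\{\zeta,\mu\}}\Big)$$
epochs, where $\mu\in[0,1]$ is the strong convexity constant. We prove a matching lower bound, logarithm included, for randomized black-box methods. The logarithm has a geometric source: a method must travel a long path to discover the minimizer, and the error left by lost writes grows with the distance traveled.

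## 1 Introduction

Coordinate descent (CD) for Lasso, logistic regression or linear SVM keeps a vector of auxiliary variables, such as the residual, in step with the iterate. In the parallel version, AUX-PCD [12], all threads write to this vector. The variant that scales best uses *wild updates*, in which one thread may overwrite the contribution of another. The auxiliary vector $r$ then drifts away from $Qz$, and the difference $\epsilon=Qz-r$ is the *backward error* of the computation.

Yu, Hsieh and Dhillon [12] assume that each write is lost with probability $\theta$. For smooth, strongly convex problems and small $\theta$, they show that $\epsilon$ converges and bound its limit. Running the algorithm longer does not remove this error.

This leaves open whether the error floor belongs to the memory or to the algorithm. *If every write to the auxiliary variables can be lost, what accuracy can be reached in $K$ epochs?* Our results are as follows.

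- **The floor can be removed.** We give a variant of wild AUX-PCD that makes both the original objective gap and the backward error arbitrarily small. It allows any $\theta<1$, non-smooth regularizers and bounded delays, and it needs no strong convexity (Theorem 1).
- **Its rate is optimal.** Let $R$ bound the distance to a minimizer. For fixed $\theta$ and large $K$, the best possible error on convex problems is $\Theta\big(\frac{\theta}{1-\theta}\frac{R^2\log K}{K}\big)$, once the dimension exceeds a power of $\log K$ (Theorem 2 and Corollary 3).
- **Strong convexity barely helps.** With condition number $\kappa=1/\mu$, the factor $\log K$ becomes $\log\kappa$ and the rate stays $1/K$. In particular, linear convergence to a consistent optimal pair $(z,r)$ is impossible for every $\theta>0$.

## 2 Related Work

**Analysis of wild updates.** Hsieh, Yu and Dhillon [8] showed that a limit of wild dual coordinate descent, if it exists, solves a perturbed problem. The work closest to ours is [12], which supplies the function family and the loss model and proves that the limiting perturbation exists. Both papers analyze one fixed algorithm. We know of no earlier method with vanishing error in this model, and of no lower bound. For rounding errors, the gap between a maintained and a true residual is a classical subject [5].

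**Asynchronous and accelerated CD.** With reliable writes, accelerated CD has error $O(1/K^2)$ [4], and asynchronous CD tolerates delays of order $\sqrt n$ when the coordinates are weakly coupled [3]. As in [3], we charge the errors caused by delay to the progress of recent steps. Our outer loop is an inexact accelerated proximal point method [6, 9]. We also use the observation of [1, 2] that extra friction in Nesterov's method gives a bound on a weighted sum of squared steps. The new difficulty is that the objective itself moves by an amount determined by those steps.

**Path length and lower bounds.** Gupta, Balakrishnan and Ramdas [7] showed that the path of gradient descent on high-dimensional quadratics has worst-case length $\Theta(R\sqrt{\log\kappa})$. We need a bound of this order for arbitrary methods. We obtain it from a chain of hidden random directions, a technique from oracle complexity [10, 11].

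## 3 Coordinate Descent with Lossy Auxiliary Variables

### 3.1 The Functions and the Memory Model

Following [12], we minimize
$$F(z)=f(z)+D(Qz),\qquad f(z)=\sum_{i=1}^n f_i(z_i),\qquad D(r)=\sum_{k=1}^m d_k(r_k). \tag{1}$$
Each $f_i$ is proper, closed and convex. Each $d_k$ is convex with a 1-Lipschitz derivative, and the columns of $Q$ satisfy $\|q_i\|\le1$. We start from $z=0$, $r=0$. For $\mu\in[0,1]$, let $\mathcal F(n,R,\mu)$ be the class of such problems in which $F$ is $\mu$-strongly convex, some minimizer $z^*$ has $\|z^*\|\le R$, and $F(0)-F^*\le R^2$.

**Lossy writes.** Fix $\theta\in(0,1)$, and put $p=1-\theta$ and $\nu=\theta/p$. A *write* $(i,a)$ performs
$$r_k\leftarrow r_k+\frac ap\,\delta_kQ_{ki}\quad\text{for all }k, \tag{2}$$
where the $\delta_k$ are fresh independent Bernoulli$(p)$ variables. This is the wild update of [12] with step $a/p$. The increment has mean $aq_i$ and total variance $\nu a^2\|q_i\|^2$.

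**Error.** We measure both optimality and consistency:
$$\operatorname{err}(z,r)=F(z)-F^*+\|Qz-r\|^2 .$$
The second term is the squared backward error. It matters in its own right, since in dual methods $r$ is the model used for prediction [8].

**Definition 1.** A *wild method* is a randomized algorithm that knows $f,\theta,R,\mu$ and changes $r$ only through writes (2). Its only access to $Q$ and $D$ is that, at any time, it may inspect the function
$$\Delta\mapsto D(r+Q\Delta)\quad\text{on }\{\|\Delta\|_1\le R\}.$$
At the end it outputs any vector $z$. It *uses $K$ epochs* if it makes at most $nK$ writes, of which at most $\sqrt n\,K$ use any one column.

This oracle supplies all partial derivatives, and exact coordinate minimization over steps of length up to $R$. Inspections and computation are free. The column cap only excludes using one column more than $\sqrt n$ times its average share.

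Plain wild AUX-PCD has an error floor even for $n=1$. Take $Q=(1,1)^\top/\sqrt2$, $f=0$ and $d_k(r)=\frac12(r-R/\sqrt2)^2$. The difference $r_1-r_2$ is a martingale whose second moment is $\theta pR^2$ after the first step. Hence $\mathbb E\|\epsilon\|^2\ge\theta pR^2/2$ from then on.

### 3.2 Algorithms

Sending a step as $B$ equal writes divides its variance by $B$. This is affordable if the steps are small in total. We keep them small with a proximal term that starts very stiff and is relaxed geometrically. Put $w=1+\frac1{2n}$.

> **Algorithm 1.** Stage$(\beta,y,s,J)$
>
> The threads perform updates $j=0,\dots,J-1$ in parallel:
> 1. Pick $i$ uniformly. Compute $\hat g=q_i^\top\nabla D(\hat r)$ from the observed auxiliary vector $\hat r$.
> 2. Let $\Delta$ minimize $f_i(z_i+\Delta)+\frac\beta2(z_i+\Delta-y_i)^2+\hat g\Delta+\frac\beta2\Delta^2$. Set $z_i\leftarrow z_i+\Delta$.
> 3. Make $B_j=\lceil\nu\max\{1,1/(sw^j)\}\rceil$ writes $(i,\Delta/B_j)$.

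> **Algorithm 2.** Round$(\alpha,b)$
>
> Let $\eta_k=\alpha^2(1-\alpha/2)^{-k}$, and let $N$ be the first index with $\eta_N>1/2$. Put $J=\lceil3n\ln(32N/\alpha)\rceil$, $s=\alpha b/64$ and $x_{-1}=x_0=z$. For $k=0,\dots,N-1$:
> 1. Set $y_k=x_k+(1-2\alpha)(x_k-x_{k-1})$.
> 2. Run Stage$(2/\eta_k,y_k,s,J)$ and set $x_{k+1}=z$.

> **Algorithm 3.** The full method, for a target $\zeta\in(0,1]$
>
> Put $\chi=\max\{\zeta,\mu\}$ and $\alpha=\sqrt{\chi/288}$. Let $H\ge0$ be the least integer with $4^{-H}\chi\le\zeta$. For $t=0,\dots,H$, run Round$(\alpha,b_t)$ with $b_t=2^t4^{-H}/6$.

Momentum only moves the center $y_k$ of a separable term, so the extrapolation needs no writes to $r$. There is a single auxiliary vector, and it is never reset or repaired.

## 4 Theoretical Analysis

We use a bounded delay model as in [12].

- Within a stage, $r^j$ contains all surviving writes of the updates before $j$. The observed vector $\hat r^j$ may omit any of the scalar writes made by the last $\tau$ of these updates. The value of $z_i$ used by an update is current.
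- The index and the loss variables of update $j$ are independent of the past, including $\hat r^j$.
- The threads finish their writes before the next stage begins.

### 4.1 Removing the Error Floor

**Theorem 1.** *Let $F\in\mathcal F(n,R,\mu)$ and $\theta\in(0,1)$, and suppose $\tau^2\max\{1,\|Q\|_2^2\}\le n$. Algorithm 3 ends with $\mathbb E\operatorname{err}(z,r)\le\zeta R^2/2$. It computes $O(n\zeta^{-1/2}\log^2(2/\zeta))$ partial derivatives and makes at most $nK$ writes, where*
$$K=O\left(\frac\nu\zeta\log\frac2\chi+\frac{\log^2(2/\zeta)}{p\sqrt\zeta}\right). \tag{3}$$
*If the indices are drawn in advance and redrawn until they satisfy the column cap, it uses $K$ epochs and has $\mathbb E\operatorname{err}\le\zeta R^2$. All implied constants are absolute.*

The proof is in Appendices A and B. The number of derivative evaluations does not depend on $\theta$, so the entire cost of the losses falls on the writes. Two facts drive the analysis.

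- The optimal value of a perturbed problem is convex in $\epsilon$, and $\epsilon$ is a martingale. On average, the drift of the optimal value therefore cannot widen the optimality gap.
- A round has about $\alpha^{-1}\log(1/\alpha)$ stages, yet its squared steps sum to only $O(\alpha R^2)$. Bounding each stage separately would lose a logarithm and miss the optimal rate.

### 4.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\theta\in(0,1)$, $\zeta>0$ and $\mu\ge0$, with $\zeta+\mu\le2^{-11}$, and let $n\ge C\ln^8\frac1{p\zeta}$. If a wild method uses $K$ epochs and has $\mathbb E\operatorname{err}\le\zeta R^2$ on all of $\mathcal F(n,R,\mu)$, then*
$$K\ge c\,\frac\nu\zeta\log\frac1{\max\{\zeta,\mu\}}.$$
*This holds without delays, and with only squared and squared hinge losses.*

The proof is in Appendix C. Writes of total size $\Lambda$, spread over $nK$ operations, leave variance of order at least $\nu\Lambda^2/(nK)$. Moving straight to a dense minimizer has $\Lambda\approx R\sqrt n$. Our instance reveals $L\approx\log(1/\chi)$ orthogonal directions one at a time, each only after the method has moved about $R/\sqrt L$ along the previous one. This forces $\Lambda\gtrsim R\sqrt{nL}$.

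The black-box restriction and the column cap are used only for the logarithm. With $L=1$, the same proof gives $K\ge c\nu/\zeta$ for uncapped methods that know the whole instance and see which writes were lost.

When $\sqrt\zeta\log^2(2/\zeta)\le\theta$, the second term of (3) is at most $\nu/\zeta$. The two theorems then match.

**Corollary 3.** *Under the hypotheses of Theorem 2, suppose $\sqrt\zeta\log^2(2/\zeta)\le\theta$. The least number of epochs in which a wild method can guarantee $\mathbb E\operatorname{err}\le\zeta R^2$ on $\mathcal F(n,R,\mu)$ is*
$$\Theta\left(\frac\theta{1-\theta}\cdot\frac1\zeta\cdot\log\frac1{\max\{\zeta,\mu\}}\right).$$

## 5 Conclusions

Randomly lost writes do not limit the accuracy of coordinate descent with auxiliary variables. They limit its rate, and we have determined that rate up to absolute constants in the high-accuracy regime.

The results concern the stochastic loss model of [12] with a known loss rate. They do not cover conflicts that depend on the data or the schedule. The lower bound counts the backward error, and we do not claim it for the objective gap alone. We also leave open whether the second term of (3) can be improved, and whether the logarithm remains necessary without the column cap.

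## A Analysis of One Stage

**Normalization.** Let $g^*=\nabla D(Qz^*)$, so that $-Q^\top g^*\in\partial f(z^*)$. Subtract $D(Qz^*)+\langle g^*,r-Qz^*\rangle$ from $D$, and add $\langle Q^\top g^*,z-z^*\rangle-f(z^*)$ to $f$. This changes $F$ by a constant. It does not change the algorithm, because the linear terms cancel in Step 2 of Algorithm 1. In Appendices A and B we may thus assume
$$f\ge0,\qquad D\ge0,\qquad f(z^*)=D(Qz^*)=0.$$
A nonnegative 1-smooth function satisfies $\|\nabla D\|^2\le2D$, and therefore
$$D(r+e)\le2D(r)+\|e\|^2. \tag{4}$$
For the perturbed objective $F_\epsilon(z)=f(z)+D(Qz-\epsilon)$, we obtain
$$F(z)\le2F_\epsilon(z)+\|\epsilon\|^2,\qquad F_\epsilon(z^*)\le\tfrac12\|\epsilon\|^2. \tag{5}$$

Let $\Delta_j$ be the step of update $j$. By (2), the process $\epsilon^j=Qz^j-r^j$ is a martingale over the whole run, and
$$\mathbb E\|\epsilon^{j+1}-\epsilon^j\|^2\le\frac\nu{B_j}\mathbb E\Delta_j^2,\qquad\frac\nu{B_j}\le\min\{1,sw^j\}. \tag{6}$$
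The iterates take finitely many values, so all expectations below are finite.

**Lemma 4.** *Consider a stage with $\beta\ge4$, conditioned on its initial state. Put*
$$h(z)=f(z)+\tfrac\beta2\|z-y\|^2,\qquad V(\epsilon)=\min_z\{h(z)+D(Qz-\epsilon)\},$$
*and $G_j=h(z^j)+D(r^j)-V(\epsilon^j)\ge0$. Then*
$$\mathbb EG_J\le w^{-J}G_0,\qquad\mathbb E\|\epsilon^J-\epsilon^0\|^2\le8sG_0/\beta.$$

*Proof.* Condition on the past at update $j$, including $\hat r^j$. Write $z=z^j$, $g=Q^\top\nabla D(r^j)$ and $e=Q^\top\nabla D(\hat r^j)-g$. Define
$$\phi_i(a)=h_i(z_i+a)-h_i(z_i)+g_ia+\tfrac\beta2a^2 .$$
If $i$ is chosen, the step $\Delta^{(i)}$ minimizes the $2\beta$-strongly convex function $\phi_i(a)+e_ia$. So for every $a$,
$$\phi_i(\Delta^{(i)})\le\phi_i(a)+e_i(a-\Delta^{(i)})-\beta(a-\Delta^{(i)})^2\le\phi_i(a)+\frac{e_i^2}{4\beta}.$$
Let $\bar z$ attain $V(\epsilon^j)$, and take $a_i=(\bar z_i-z_i)/2$. The $\beta$-strong convexity of $h$ cancels the quadratic terms of the $\phi_i$. By convexity of $D$,
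$$\sum_i\phi_i(a_i)\le\tfrac12\big(h(\bar z)-h(z)+\langle g,\bar z-z\rangle\big)\le-\tfrac12G_j .$$

Given $i$, the increment $r^{j+1}-r^j$ has mean $\Delta_jq_i$ and second moment at most $(1+\nu/B_j)\Delta_j^2\le2\Delta_j^2$. By smoothness, the expected change in $h+D$ is at most
$$\phi_i(\Delta_j)-(\tfrac\beta2-1)\Delta_j^2\le\phi_i(\Delta_j)-\tfrac\beta4\Delta_j^2 .$$
The function $V$ is convex, being a partial minimum of a jointly convex function. By Jensen's inequality, $V(\epsilon^j)$ does not decrease in expectation. Averaging over $i$ gives
$$\mathbb EG_{j+1}\le\Big(1-\frac1{2n}\Big)\mathbb EG_j-\frac\beta4\mathbb E\Delta_j^2+\frac{\mathbb E\|e\|^2}{4\beta n}. \tag{7}$$

The pieces that one update writes to one entry of $r$ all have the same sign. Hence, entrywise, $|\hat r^j-r^j|\le\sum_t|r^{t+1}-r^t|$, where $\max\{0,j-\tau\}\le t<j$. It follows that
$$\mathbb E\|e\|^2\le2\tau\|Q\|_2^2\sum_t\mathbb E\Delta_t^2 .$$

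Multiply (7) by $w^{j+1}$ and sum over $j$, using $w(1-\frac1{2n})\le1$. Since $\tau\le n$, we have $w^\tau\le2$. The delay terms therefore give $\mathbb E\Delta_t^2$ a total coefficient of at most
$$w^{t+1}\,\frac{w^\tau\tau^2\|Q\|_2^2}{2\beta n}\le\frac{w^{t+1}}\beta\le\frac\beta8w^{t+1}.$$
We conclude that
$$w^J\,\mathbb EG_J+\frac\beta8\sum_{j<J}w^j\,\mathbb E\Delta_j^2\le G_0 .$$
This gives the first claim. The second follows from (6) and the orthogonality of martingale increments. ∎

## B Proof of Theorem 1

**Lemma 5.** *Let $0<\alpha\le1/2$ and $0<b\le1$. Start Round$(\alpha,b)$ at $x_0$ with backward error $\epsilon_0$, and put*
$$U=\alpha^2F_{\epsilon_0}(x_0)+2\alpha^2\|x_0-z^*\|^2+\|\epsilon_0\|^2 .$$
*The final state $(x_N,\epsilon_N)$ satisfies*
$$\mathbb EF_{\epsilon_N}(x_N)\le8U,\qquad\mathbb E\|\epsilon_N\|^2\le\|\epsilon_0\|^2+\tfrac12bU .$$

*Proof.* Let $\epsilon_k$ be the backward error at the start of stage $k$, and write $F_k=F_{\epsilon_k}$. Put
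$$v_k=x_k-x_{k-1},\qquad X_k=\alpha(x_k-z^*),\qquad S_k=\|X_k+(1-2\alpha)v_k\|^2+\|X_k\|^2 .$$

*One stage.* Fix $k<N$ and let $u=(1-\alpha)x_k+\alpha z^*=x_k-X_k$. Using $X_{k+1}=X_k+\alpha v_{k+1}$ and expanding the squares,
$$\begin{aligned}\|y_k-u\|^2+\|X_k\|^2&=S_k,\\ \|x_{k+1}-u\|^2+\|X_k\|^2&=S_{k+1}+2\alpha(1-\alpha)\|v_{k+1}\|^2 .\end{aligned} \tag{8}$$

Let $\bar x$ minimize $P(x)=\eta_kF_{k+1}(x)+\|x-y_k\|^2$. Put $\Gamma_k=P(x_{k+1})-P(\bar x)$, which equals $\eta_kG_J$ for this stage. Strong convexity gives $\|x_{k+1}-\bar x\|^2\le\Gamma_k$ and $P(u)\ge P(\bar x)+\|u-\bar x\|^2$. With $\gamma=1/(2N)$, Young's inequality gives
$$\|u-\bar x\|^2\ge(1-\gamma)\|u-x_{k+1}\|^2-(\gamma^{-1}-1)\Gamma_k .$$
Thus $P(x_{k+1})+(1-\gamma)\|u-x_{k+1}\|^2\le P(u)+\Gamma_k/\gamma$. Add $\|X_k\|^2$ to both sides, apply (8), and discard nonnegative terms on the left:
$$(1-\gamma)\big[\eta_kF_{k+1}(x_{k+1})+S_{k+1}+\alpha\|v_{k+1}\|^2\big]\le\eta_kF_{k+1}(u)+S_k+2N\Gamma_k . \tag{9}$$

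*Taking expectations.* Define
$$W_k=\mathbb E\big[\eta_kF_k(x_k)+\|v_k\|^2\big],\qquad\Psi_k=\mathbb E\big[(1-\alpha)\eta_kF_k(x_k)+S_k\big],$$
and $\sigma_k=\mathbb E\|\epsilon_{k+1}-\epsilon_k\|^2$. Since $V\ge0$, the initial gap of stage $k$ satisfies $\eta_k\mathbb EG_0\le W_k$. Lemma 4 applies with $\beta=2/\eta_k\ge4$. As $\ln w\ge1/(3n)$, it gives
$$2N\,\mathbb E\Gamma_k\le2Nw^{-J}W_k\le\frac\alpha{16}W_k,\qquad\sigma_k\le4sW_k=\frac{\alpha b}{16}W_k . \tag{10}$$

The point $x_k$ is fixed before stage $k$ starts. Smoothness and the martingale property therefore give $\mathbb EF_{k+1}(x_k)\le\mathbb EF_k(x_k)+\sigma_k/2$. By convexity and (5),
$$\mathbb EF_{k+1}(u)\le(1-\alpha)\mathbb EF_k(x_k)+\frac{\sigma_k}2+\frac\alpha2\mathbb E\|\epsilon_N\|^2 .$$
Substitute this into (9), and use $\eta_k=(1-\alpha)\eta_{k+1}+\frac\alpha2\eta_{k+1}$ on the left:
$$(1-\gamma)\Big(\Psi_{k+1}+\frac\alpha2W_{k+1}\Big)\le\Psi_k+\frac{\eta_k\sigma_k}2+\frac{\alpha\eta_k}2\mathbb E\|\epsilon_N\|^2+\frac\alpha{16}W_k . \tag{11}$$

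*Summing.* Put $W=\sum_{k<N}W_k$ and $\sigma=\sum_{k<N}\sigma_k$. Then $\mathbb E\|\epsilon_N\|^2=\|\epsilon_0\|^2+\sigma$, and $\sigma\le\alpha bW/16$ by (10). Also $(1-\gamma)^N\ge\frac12$ and $\sum_{k<N}\alpha\eta_k/2\le\eta_N\le\frac23$. Multiply (11) by $(1-\gamma)^k$ and sum over $k<N$:
$$\frac12\Psi_N+\frac\alpha4(W-W_0)\le\Psi_0+\|\epsilon_0\|^2+\sigma+\frac\alpha{16}W\le\Psi_0+\|\epsilon_0\|^2+\frac\alpha8W .$$
Since $v_0=0$ and $\eta_0=\alpha^2$, we have $\Psi_0+\frac\alpha4W_0+\|\epsilon_0\|^2\le U$. Hence $\Psi_N\le2U$ and $W\le8U/\alpha$. The claims follow from $(1-\alpha)\eta_N\ge\frac14$ and $\sigma\le\alpha bW/16$. ∎

**Accuracy of Algorithm 3.** Let $U_t$ be the expectation of $U$ at the start of round $t$, so that $U_0\le3\alpha^2R^2$. Let $\bar e$ be the value of $\mathbb E\|\epsilon\|^2$ at the end of the run. By the martingale property, it bounds $\mathbb E\|\epsilon\|^2$ at all earlier times.

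If $H\ge1$, then $\alpha^2=\mu/288$. Strong convexity and (5) give $\|x-z^*\|^2\le\frac2\mu(2F_\epsilon(x)+\|\epsilon\|^2)$, and so $U\le F_\epsilon(x)/32+2\|\epsilon\|^2$. Lemma 5 then yields $U_{t+1}\le U_t/4+2\bar e$. For every $H\ge0$ we conclude that
$$U_t\le4^{-t}U_0+3\bar e\qquad(0\le t\le H).$$
We have $\sum_tb_t4^{-t}\le4^{-H}/3$ and $\sum_tb_t\le1/3$. The second claim of Lemma 5 gives
$$\bar e\le\tfrac12\sum_tb_tU_t\le\tfrac164^{-H}U_0+\tfrac12\bar e .$$
So $\bar e\le4^{-H}U_0/3$ and $U_H\le2\cdot4^{-H}U_0$. By (5) and Lemma 5,
$$\mathbb E\operatorname{err}\le16U_H+2\bar e\le33\cdot4^{-H}U_0\le\tfrac{99}{288}\zeta R^2\le\tfrac12\zeta R^2 .$$

**Cost.** We have $N\le\frac4\alpha\ln\frac1\alpha$ and $H+1\le2^H\le2\sqrt{\chi/\zeta}$. The number of updates is therefore
$$(H+1)NJ=O\big(n\zeta^{-1/2}\log^2(2/\zeta)\big).$$
Since $B_j\le1/p+\nu/(sw^j)$ and $\sum_jw^{-j}\le3n$, the total number $T$ of writes, which is not random, satisfies
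$$T\le\frac{(H+1)NJ}p+\frac{192\,n\nu N}\alpha\sum_t\frac1{b_t}.$$
Here $\sum_t1/b_t\le12\cdot4^H\le48\chi/\zeta$ and $N/\alpha=O(\chi^{-1}\log(2/\chi))$. Thus $K=3T/n$ satisfies (3).

**The column cap.** Let $T_i$ count the writes that use column $i$, and let $B$ be the largest $B_j$ in the run. In the stage attaining $B$, each of the first $n$ updates makes at least $B/2$ writes, so $B\le2T/n$. The indices are independent, so
$$\mathbb ET_i^2\le(T/n)^2+BT/n\le K^2/3 .$$
Markov's inequality applied to $\sum_iT_i^2$ shows that $\max_iT_i\le\sqrt nK$ with probability at least $2/3$. Redrawing the indices conditions on this event. Since the error is nonnegative, its expectation grows by a factor of at most $3/2$. ∎

## C Proof of Theorem 2

**The instance.** Let $L$ be the largest power of two with $512\,L\,4^L(\zeta+\mu)\le1$. Then $L=\Theta(\log(1/\chi))$ and $1\le L\le\ln(1/\zeta)$. Put
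$$\ell=R/\sqrt L,\qquad\lambda=R\sqrt{32(\zeta+\mu)}\le2^{-L-2}\ell\le\ell/8 .$$

Let $n'=2L\lfloor n/(2L)\rfloor$. For large $C$ we have $n'\ge\max\{n/2,\,576L\}$. Divide the first $n'$ coordinates into cells, each consisting of $L$ pairs. The remaining columns of $Q$ are zero.

Fix an $L\times L$ Hadamard matrix. On each cell, let $u_k$ be its $k$-th row, with each entry repeated on both coordinates of a pair, multiplied by $\pm1/\sqrt{n'}$. The signs are uniform and independent over all cells and all $k$. The vectors $u_1,\dots,u_L$ are independent and orthonormal. For a fixed $x\ne0$, Hoeffding's inequality gives
$$\Pr\big(|\langle u_k,x\rangle|>a\big)\le2\exp\Big(-\frac{a^2n'}{4L\|x\|^2}\Big). \tag{12}$$

Take $f(z)=\frac\mu2\|z\|^2$, and give $Q$ two kinds of rows.

- *Pair rows.* Each pair $\{i,i'\}$ has two identical rows $(z_i-z_{i'})/2$, each with loss $r^2/2$.
- *Chain rows.* Row 1 is $-u_1^\top$, with loss $\frac12(r+\ell)_+^2$. For $2\le k\le L$, row $k$ is $(2u_{k-1}-u_k)^\top$, with loss $\frac12(r-\ell)_+^2$.

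Write $\omega_k(x)=\langle u_k,x\rangle/\ell$ and $\omega_0\equiv1$. At $r=Qx$, the argument of the $k$-th hinge is
$$\ell\,\big(2\omega_{k-1}(x)-\omega_k(x)-1\big). \tag{13}$$
The columns satisfy $\|q_i\|^2\le\frac12+9L/n'\le1$. The point $z^\circ=\ell\sum_ku_k$ has norm $R$ and $D(Qz^\circ)=0$. So $0\le F^*\le\mu R^2/2$, and some minimizer has norm at most $R$. Finally, $F(0)=\ell^2/2$. The instance therefore lies in $\mathcal F(n,R,\mu)$.

**Setup.** Suppose that a method achieves the stated accuracy with
$$K<\frac{\nu L}{4096\,\zeta}. \tag{14}$$
Fix its internal randomness so that its error, averaged over the signs and the lost writes, is at most $\zeta R^2$. Let its writes be $(i_t,a_t)$ for $t=1,\dots,T=\lfloor nK\rfloor$, padded with zero writes if necessary. Set $a_t=0$ for writes that use zero columns. Let $r^t$ be the auxiliary vector after $t$ writes, and let $z$ be the output. Define the nominal position $x^t=\sum_{t'\le t}a_{t'}\mathbf e_{i_{t'}}$, where $\mathbf e_i$ is the $i$-th unit vector.

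**Step 1: the writes must be small.** Consider the vector of differences between the two copies of each pair row in $r^t$. It is a martingale, and its increment at time $t$ has conditional second moment $\nu a_t^2/2$. The two copies agree in $Qz$, whatever $z$ is. Hence $\|Qz-r^T\|^2$ is at least half the squared norm of this vector, and
$$\nu\,\mathbb E\sum_ta_t^2\le4\,\mathbb E\|Qz-r^T\|^2\le4\zeta R^2 .$$
It follows that the martingale $r^t-Qx^t$ has second moment at most $4\zeta R^2$. Moreover, (4) and $D(Qz)\le F(z)$ give $\mathbb ED(r^T)\le2(\zeta+\mu)R^2$.

By the inequalities of Markov and Doob, each of the following events fails with probability at most $1/8$:

- **(a)** $\sum_ta_t^2\le32\zeta R^2/\nu$.
- **(b)** $\|r^t-Qx^t\|\le\lambda$ for all $t$.
- **(c)** $D(r^T)\le\lambda^2/2$.

Put $\varrho^2=\sqrt n\,LR^2/128$. On (a), Cauchy–Schwarz in each coordinate, the column cap and (14) give
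$$\|x^t\|^2\le\sqrt nK\sum_{t'}a_{t'}^2\le\varrho^2\quad\text{for all }t. \tag{15}$$

**Step 2: unseen directions cannot be guessed.** For $2\le k\le L$, define *run $k$* by replacing the loss functions of chain rows $k,\dots,L$ with zero. It uses the same method and the same Bernoulli variables at each write. What the method sees in run $k$ involves only the pair rows and $u_1,\dots,u_{k-1}$. Its nominal positions $x^{t,k}$ are therefore independent of $u_k,\dots,u_L$. Consider the event

- **(d)** for all $t$ and all $2\le k\le j\le L$: if $\|x^{t,k}\|\le\varrho$, then $|\omega_j(x^{t,k})|\le1/8$.

By (12) and a union bound, (d) fails with probability at most
$$2L^2nK\exp\big(-\sqrt n/(4L^3)\big).$$
We have $K\le L/(p\zeta)$ and $L\le\ln\frac1{p\zeta}\le(n/C)^{1/8}$, so this is at most $1/8$ for large $C$. Fix an outcome on which (a)–(d) all hold.

**Step 3: every direction is traveled.** By (b) and (c), the quantity (13) at $x^T$ is at most $2\lambda$. Equivalently,
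$$1-\omega_k(x^T)\le2\big(1-\omega_{k-1}(x^T)\big)+2\lambda/\ell .$$
Induction gives $1-\omega_k(x^T)\le2^{k+1}\lambda/\ell\le1/2$. So the first time $t_k$ with $\omega_k(x^{t_k})\ge1/4$ exists for every $1\le k\le L$. Put $t_0=0$.

**Step 4: they are traveled one at a time.** Fix $k\ge2$. We claim that the real run and run $k$ make the same first $t_{k-1}$ writes.

Suppose they agree through a time $t<t_{k-1}$. By (15) and (d), $|\omega_j(x^t)|\le1/8$ for all $j\ge k$. By the definition of $t_{k-1}$, we also have $\omega_{k-1}(x^t)<1/4$. So (13) is at most $-3\ell/8$ for every chain row $j\ge k$.

Passing from $Qx^t$ to $r^t$ adds at most $\lambda\le\ell/8$ to this argument. An inspection with $\|\Delta\|_1\le R$ adds at most $3R/\sqrt{n'}\le\ell/8$. These hinges thus vanish throughout the inspected region. The two runs see the same function and make the same next write, which proves the claim.

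By the claim, (15) and (d), we have $\omega_k(x^t)\le1/8$ for all $t\le t_{k-1}$. This also holds for $k=1$, since $x^0=0$. Hence $t_0<t_1<\dots<t_L$, and $\omega_k$ increases by at least $1/8$ between $t_{k-1}$ and $t_k$.

**Conclusion.** Write $t$ changes $\omega_k$ by at most $|a_t|/(\ell\sqrt{n'})$. Summing over the $L$ disjoint time intervals gives $\sum_t|a_t|\ge L\ell\sqrt{n'}/8$. By Cauchy–Schwarz and (a),
$$\frac{nLR^2}{128}\le\Big(\sum_t|a_t|\Big)^2\le nK\cdot\frac{32\zeta R^2}\nu ,$$
which contradicts (14). Therefore $K\ge\nu L/(4096\zeta)$, and the theorem follows from $L=\Theta(\log(1/\chi))$. ∎
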